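# Sharp Minimax Estimation in High-Dimensional Nonparametric Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing spline ANOVA (SS ANOVA) graphical models describe each edge by an unknown interaction function and accommodate mixed data. Dong and Wang (2022) derived convergence rates for the conditional densities and interactions when the number $p$ of nodes is fixed and the estimate is assumed to stay bounded. This paper drops both restrictions and determines the minimax risks, given a bound on the sum of the component norms at each node. We find the minimax rate for a conditional density as a function of the sample size $n$, the dimension, and the degree. We then show that all interactions can be estimated simultaneously at their bivariate rates plus $\log p/n$, even if the graph is complete. For pairs of continuous nodes we obtain the exact constant: an estimate that knows neither the graph nor the exact smoothness matches an oracle that is given all other components. This is possible when $\log p$ is of smaller order than $n$ times the oracle risk, and impossible when it is of larger order.

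**Keywords:** conditional density estimation, minimax risk, mixed data, Pinsker constant, smoothing spline ANOVA

## 1. Introduction

An undirected graphical model records which of the variables in $\boldsymbol X=(X_1,\dots,X_p)$ remain dependent once all the others are known. In the pairwise SS ANOVA model, the joint density is

$$f(\boldsymbol x)\propto\exp\Big\{\sum_{j}\eta_{jj}(x_j)+\sum_{j<k}\eta_{jk}(x_j,x_k)\Big\},\tag{1}$$

and $\{j,k\}$ is an edge exactly when the centered interaction $\eta_{jk}$ is nonzero.

Dong and Wang (2022) fitted this model node by node, building on the pseudo log-likelihood of Jeon and Lin (2006) and Gu (2013). With eigenvalue exponent $r>1$ and smoothness index $l\in[1,2]$, their main theorem bounds the squared error by $O_p(n^{-1}\lambda_1^{-1/r}+\lambda_1^l)$. The best smoothing parameter $\lambda_1$ gives $O_p(n^{-rl/(rl+1)})$, and a corollary transfers this rate to each interaction. These results are for fixed $p$. Their Condition 4 presupposes that the estimate lies within a bounded uniform distance of the truth, and the corollary needs upper and lower bounds on a density of $p-1$ variables.

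Results for growing $p$ have required other restrictions. Suggala et al. (2017) treated multiplicative interactions under restricted strong convexity. Shah et al. (2021) treated finite-dimensional interactions on graphs of bounded degree. For finite ranges, Klivans and Meka (2017) and Wu et al. (2019) replaced the degree bound by a bound on the total weight at each node, with squared coefficient error of order $(\log p/n)^{1/2}$. For model (1) on a cube, Fan et al. (2026) proved edge recovery under conditioning and margin assumptions, and density rates for fixed $p$. Li et al. (2026) found minimax rates for bilinear interactions between random curves, assuming bounded degree and irrepresentability when the graph grows.

The theory is more complete in additive regression. Minimax rates are due to Raskutti et al. (2012), Suzuki and Sugiyama (2013), and Yuan and Zhou (2016). Horowitz et al. (2006) showed that one of a fixed number of components can be estimated as well as if the others were known. Gregory et al. (2016) extended this property, including the constant of Pinsker (1980), to high dimensions. Theirs is the closest precedent for our sharp result. It requires a sparse regression function, sparse projections in the design, compatibility conditions, and $\log\log p=o(\log n)$.

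We make three contributions. First, we determine the minimax rate for a conditional density for all $n\ge\log(ep)$ and all degrees, with variables of arbitrary type. The curvature needed for this result is proved from the model. Second, we show that the minimax rate for the individual interactions is free of the degree. Third, we find the exact asymptotic minimax risk of an interaction between continuous nodes, attain it adaptively, and locate the order of $\log p$ at which it ceases to be attainable. To our knowledge, none of these results was available for model (1).

Section 2 defines the estimates and Section 3 assembles them. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Estimation Through Conditional Densities of Nodes and Pairs

### 2.1 Notation and SS ANOVA Decomposition

Each $X_j$ takes values in an arbitrary measurable space with a known probability measure $\mu_j$. Densities, the norm $\|\cdot\|_2$, and the inner product $\langle\cdot,\cdot\rangle$ refer to products of these measures. We observe independent copies $\boldsymbol X_1,\dots,\boldsymbol X_n$ of $\boldsymbol X$, with $p\ge2$ and $n\ge\log(ep)$.

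The component $\eta_{jk}=\eta_{kj}$ belongs to a nonzero separable reproducing kernel Hilbert space $\mathcal H_{jk}$ with norm $\|\cdot\|$, embedded injectively in $L_2$. The spaces $\mathcal H_{jj}$ contain the main effects. Every $h\in\mathcal H_{jk}$ integrates to zero in each of its arguments. The kernels are bounded and scaled so that $\|h\|_\infty\le\|h\|$.

Then $\mathcal H_{jk}$ has an orthogonal basis $\zeta_{jk,v}$ that is orthonormal in $L_2$. The eigenvalues $\gamma_{jk,v}=\|\zeta_{jk,v}\|^2$, taken in nondecreasing order, satisfy $\sum_v\gamma_{jk,v}^{-1}\le1$. Define

$$N_{jk}(\lambda)=\sum_v\frac1{1+\lambda\gamma_{jk,v}},\qquad N(\lambda)=\max_{j\le k}N_{jk}(\lambda).$$

Let $\lambda_{jk}(u)$ and $\lambda_*(u)$ be the positive roots of $N_{jk}(\lambda)=u\lambda$ and $N(\lambda)=u\lambda$. Since $N(\lambda)\le1/\lambda$, we always have $\lambda_*(u)\le u^{-1/2}$. If $\gamma_{jk,v}\gtrsim v^r$ with $r>1$, then $\lambda_{jk}(u)\lesssim u^{-r/(r+1)}$.

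### 2.2 SS ANOVA Models for Conditional Densities

For $g=\sum_{k=1}^pg_{(k)}$ with $g_{(k)}\in\mathcal H_{\alpha k}$, write

$$J(g)=\sum_{k=1}^p\|g_{(k)}\|,\qquad |g|_1=\sum_{k\ne\alpha}\|g_{(k)}\|_2,\qquad |g|_2^2=\sum_{k\ne\alpha}\|g_{(k)}\|_2^2 .$$

Put $g_\alpha=\sum_k\eta_{\alpha k}$, and let $nb(\alpha)$ be the neighborhood of $\alpha$. Let $\mathcal P(R)$ be the set of densities (1) with $J(g_\alpha)\le R$ for every $\alpha$. This class contains complete graphs, and $R$ need not be small.

For a pair $j\ne k$, let $W=(X_j,X_k)$ and let $Z$ collect the other variables. Set $a(x_j,z)=g_j-\eta_{jk}$ and $b(x_k,z)=g_k-\eta_{jk}$. Then

$$f(x_\alpha\mid\boldsymbol x_{\setminus\alpha})=\frac{e^{g_\alpha(\boldsymbol x)}}{D_\alpha(\boldsymbol x_{\setminus\alpha})},\qquad f(w\mid z)=\frac{e^{\eta_{jk}(w)+a(x_j,z)+b(x_k,z)}}{D_{jk}(z)}.\tag{2}$$

On $\mathcal P(R)$ the normalizers satisfy $1\le D_\alpha\le e^R$ and $1\le D_{jk}\le e^{2R}$, the lower bounds coming from Jensen's inequality. Hence the density $f_{jk}$ of $W$ lies between $e^{-4R}$ and $e^{2R}$.

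We denote by $\Pi$ the operator that centers a function of $w$ in both arguments. It is an orthogonal projection, and it annihilates functions of one argument.

### 2.3 Penalized Pseudo Log-likelihood Estimation

Let $s\in\{1,\dots,p-1\}$ bound the degree of node $\alpha$. The value $s=p-1$ is always admissible. Let $m$ be the largest integer in $[1,s]$ with $m^2\log(ep/m)\le n$, and define

$$\psi=\frac{\lambda_*(n/m^2)}m+\frac{m\log(ep/m)}n,\qquad\tau=\sqrt{\psi/m}.\tag{3}$$

For a tuning constant $\kappa_1$, the node estimate is

$$\hat g_\alpha=\sum_k\hat\eta_{\alpha k}\in\operatorname*{argmin}_{J(g)\le R}\Big\{\frac1n\sum_{i=1}^ne^{-g(\boldsymbol X_i)}+\kappa_1\tau|g|_1\Big\}.\tag{4}$$

The estimated conditional density is proportional to $e^{\hat g_\alpha}$.

To improve a single interaction, put $\hat a=\hat g_j-\hat\eta_{jk}$ and $\hat b=\hat g_k-\hat\eta_{kj}$. On fresh observations indexed by $I$, compute

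$$\tilde\eta_{jk}\in\operatorname*{argmin}_{h\in\mathcal H_{jk},\ \|h\|\le R}\ \frac1{|I|}\sum_{i\in I}\exp\{-h(W_i)-\hat a(X_{ij},Z_i)-\hat b(X_{ik},Z_i)\}.\tag{5}$$

Both problems minimize a continuous convex function over a weakly compact set, so minimizers exist. We take measurable versions.

**Remark 1** The loss in (4) is the pseudo log-likelihood of Dong and Wang (2022) with reference measure $\mu_\alpha$. Its integral term vanishes because we retain only components centered in $x_\alpha$. It is also the interaction screening loss of Vuffray et al. (2016), whose link to Jeon and Lin (2006) was noted by Shah et al. (2021). Combining $L_2$ and Hilbert norms follows Koltchinskii and Yuan (2010) and Raskutti et al. (2012).

**Remark 2** The errors of $\hat a$ and $\hat b$ bias (5) only through their product. This is the double robustness of odds ratio models (Chen, 2007; Tchetgen Tchetgen et al., 2010), used for an infinite-dimensional target as in Foster and Syrgkanis (2023).

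### 2.4 Efficient Correction and Shrinkage

Suppose that $\mu_j$ and $\mu_k$ are uniform on $[0,1]$. For $i$ in another fresh index set $I$, let $\tilde f_i(w)$ be the density proportional to $\exp\{\tilde\eta_{jk}(w)+\hat a(x_j,Z_i)+\hat b(x_k,Z_i)\}$. Put $\bar f=|I|^{-1}\sum_{i\in I}\tilde f_i$ and $\omega_i=\tilde f_i/\bar f$. We estimate $\langle\eta_{jk},h\rangle$ by

$$Y_I(h)=\langle\tilde\eta_{jk},h\rangle+\frac1{|I|}\sum_{i\in I}\frac{\Pi(\omega_ih)(W_i)}{\tilde f_i(W_i)}.\tag{6}$$

The projection removes the first-order effect of errors in $\hat a$ and $\hat b$. The weights $\omega_i$, which average exactly to one, bring the variance down to the oracle level.

For positive integers $v=(v_1,v_2)$, let $\phi_v(x,y)=2\cos(\pi v_1x)\cos(\pi v_2y)$ and $|v|=v_1v_2$. These functions form an orthonormal basis of the range of $\Pi$. Our candidates use Pinsker's weights:

$$\eta^{\beta,T}=\sum_v\rho_vY_I(\phi_v)\phi_v,\qquad\rho_v=\{1-(|v|/T)^\beta\}_+.\tag{7}$$

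Here $T$ ranges over the integers in $[1,n^{1/4}]$, and $\beta$ over the multiples of $1/\log n$ in $(0,\log n]$. The choice $T=1$ gives the zero function.

## 3. Algorithm

Choose an integer $n_0$ with $\log(ep)\le n_0\le n/4$ and a second tuning constant $\kappa_2$. Put $\delta^2=\log(np)/n_0$.

**Algorithm 1**

1. Split the sample into $I_1,\dots,I_4$, with $|I_1|=|I_2|=|I_4|=n_0$.
2. On $I_1$, compute (4) for every node, using $s=p-1$ and $n_0$ in place of $n$.
3. On $I_2$, compute $\tilde\eta_{jk}$ from (5) for every pair.
4. For each pair of continuous nodes, form the candidates (7) on $I_3$. Let $\bar\eta_{jk}$ minimize $\|h\|_2^2-2Y_{I_4}(h)$ among them.
5. Set $\check\eta_{jk}=\bar\eta_{jk}$ if $\|\bar\eta_{jk}\|_2>\kappa_2\delta$, and $\check\eta_{jk}=0$ otherwise.

## 4. Theoretical Analysis

Define $V_\alpha(h)=E\int h^2(x_\alpha,\boldsymbol X_{\setminus\alpha})\,d\mu_\alpha(x_\alpha)$, which is the functional $V^*$ of Dong and Wang (2022). Let $\mathrm{KL}_\alpha$ be the Kullback–Leibler divergence from the true conditional density to its estimate, averaged over $\boldsymbol X_{\setminus\alpha}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R,\kappa_1,\kappa_2$.

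**Condition 1** *The true density belongs to $\mathcal P(R)$. The constant $\kappa_1$ is sufficiently large given $R$, and $\kappa_2$ is sufficiently large given $R$ and $\kappa_1$.*

**Theorem 1** *Assume Condition 1 and $|nb(\alpha)|\le s$. For every $t>0$, with probability at least $1-e^{-t}$, the estimate (4) satisfies*

$$V_\alpha(\hat g_\alpha-g_\alpha)+\mathrm{KL}_\alpha+\sum_{k\ne\alpha}\|\hat\eta_{\alpha k}-\eta_{\alpha k}\|_2^2\le C(\psi+t/n).$$

When all spaces have $\gamma_{jk,v}\gtrsim v^r$,

$$\psi\lesssim m^{\frac{r-1}{r+1}}n^{-\frac r{r+1}}+\frac{m\log(ep/m)}n.$$

Suzuki and Sugiyama (2013) found a rate of this form in regression. For any $l\ge1$, the theorem also applies to the spaces with the same eigenfunctions and eigenvalues $\gamma_{jk,v}^l$. For bounded degree it then gives $n^{-rl/(rl+1)}+\log p/n$. The rate of Dong and Wang (2022) thus persists up to $\log p\asymp n^{1/(rl+1)}$, without their Conditions 4 and 5.

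**Theorem 2** *Assume Condition 1. For every $t>0$, with probability at least $1-e^{-t}$,*

$$\|\tilde\eta_{jk}-\eta_{jk}\|_2^2\le C\Big\{\lambda_{jk}(n_0)+\frac{\log p+t}{n_0}\Big\}\qquad\text{for all }j<k.$$

Monotonicity of $N_{jk}$ gives $\lambda_{jk}(n_0)\le(n/n_0)\lambda_{jk}(n)$, so $n_0=\lfloor n/4\rfloor$ yields the rate $\lambda_{jk}(n)+\log p/n$. Neither the degrees nor the eigenvalues of the other spaces appear. For example, an interaction between two binary nodes is estimated at rate $\log p/n$ however many continuous neighbors they have.

For the lower bounds, we require the interaction spaces to be comparably rich.

**Condition 2** *There is $C_0\ge1$ such that, for all $j\ne k$ and $0<\lambda\le1$, at least $N(\lambda)/C_0$ of the eigenvalues $\gamma_{jk,v}$ are at most $C_0/\lambda$.*

This holds, for instance, if $\gamma_{jk,v}\asymp v^r$ throughout, or for tensor products of splines of a common order.

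**Theorem 3** *Assume Condition 2. For each of the three losses in Theorem 1, the minimax risk over $\{f\in\mathcal P(R):|nb(\alpha)|\le s\}$ is at least $c\psi$. Moreover,*

$$\inf_{\hat\eta}\sup_{f\in\mathcal P(R)}E\max_{j<k}\|\hat\eta_{jk}-\eta_{jk}\|_2^2\ge c\Big\{\lambda_*(n)+\frac{\log p}n\Big\}.$$

*Here $c$ depends only on $R$ and $C_0$.*

Thus both upper bounds are optimal. For $p\ge n$ and unrestricted degree, $\psi\asymp(\log p/n)^{1/2}$. In that regime, a bound for the interactions cannot in general be optimal if it is deduced from the error of the conditional density.

We now turn to the constant.

**Condition 3** *For $j\ne k$, $\mathcal H_{jk}=\mathcal H_{jj}\otimes\mathcal H_{kk}$. At the nodes called continuous, $\mu_j$ is uniform on $[0,1]$ and $\mathcal H_{jj}$ is the centered cubic spline space, with $\|h\|^2=(\int h')^2+\int(h'')^2$. The remaining nodes are arbitrary.*

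Fix $r\ge4$ and $Q>0$. Let $\Theta(r,Q)$ consist of the functions $h=\Pi h$ with $\Gamma(h):=\sum_v|v|^r\langle h,\phi_v\rangle^2\le Q$. Define

$$\sigma_{jk}^2=\int\frac{dw}{f_{jk}(w)},\qquad\mathcal R_n(\sigma)=(r+1)\,Q^{\frac1{r+1}}\Big\{\frac{r\,\sigma^2\log n}{(r+1)^2(r+2)\,n}\Big\}^{\frac r{r+1}}.\tag{8}$$

On $\mathcal P(R)$ we have $1\le\sigma_{jk}^2\le e^{4R}$. From here on, $p$ and $f$ may vary with $n$.

**Theorem 4** *Assume Conditions 1 and 3, $n_0=o(n)$, and $\delta^2=o(\mathcal R_n(1))$. For large $n$, with probability at least $1-n^{-2}$, every pair of continuous nodes satisfies the following.*

*(a) If $\eta_{jk}=0$, then $\check\eta_{jk}=0$.*

*(b) If $\eta_{jk}\in\Theta(r,Q)$, then $\|\check\eta_{jk}-\eta_{jk}\|_2^2\le\{1+o(1)\}\mathcal R_n(\sigma_{jk})$.*

*The $o(1)$ term is uniform over the pairs and over $\mathcal P(R)$.*

A suitable $n_0$ exists whenever $\log p=o(n\mathcal R_n(1))$. Given $n_0$, the algorithm uses neither $r$ nor $Q$. The single choice $n_0=\lceil n/\log n\rceil$ works for all $(r,Q)$ with $\log p=o\{(n/\log n)^{1/(r+1)}\}$.

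**Theorem 5** *Assume Condition 3.*

*(a) Let $j,k$ be continuous nodes. Let $f^\circ\in\mathcal P(R)$ have $\eta_{jk}=0$, and let $\sigma$ be its value of $\sigma_{jk}$. Put $f_h\propto f^\circ e^{h(x_j,x_k)}$. Even when $f^\circ$ is known,*

$$\inf_{\hat h}\ \sup_{h\in\Theta(r,Q),\ \|h\|_\infty\le n^{-1/4}}E_{f_h}\|\hat h-h\|_2^2\ge\{1-o(1)\}\mathcal R_n(\sigma).$$

*(b) If all nodes are continuous and $n^2\le p\le e^{\sqrt n}$, then for large $n$,*

$$\inf_{\hat\eta}\ \sup_{f\in\mathcal P(R),\ \eta_{12}\in\Theta(r,Q)}E\|\hat\eta-\eta_{12}\|_2^2\ge c\,\frac{\log p}n.$$

Part (a) shows that the dependence on $\sigma_{jk}$ in Theorem 4 is optimal for every configuration of the other components.

**Corollary 1** *Assume Condition 3 with all nodes continuous, and let $R\ge108\sqrt Q$. Then*

$$\inf_{\hat\eta}\ \sup_{f\in\mathcal P(R),\ \eta_{12}\in\Theta(r,Q)}\frac{E\|\hat\eta-\eta_{12}\|_2^2}{\mathcal R_n(\sigma_{12})}\longrightarrow\begin{cases}1&\text{if }\log p/\{n\mathcal R_n(1)\}\to0,\\ \infty&\text{if }\log p/\{n\mathcal R_n(1)\}\to\infty.\end{cases}$$

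## 5. Conclusion

The difficulty of estimating a conditional density grows with the degree of the node. The difficulty of estimating one interaction does not. Between continuous nodes, the rest of the graph is asymptotically free of cost up to the dimension identified in Corollary 1.

These results concern the estimates in Section 2, which modify the procedure of Dong and Wang (2022). They assume that the joint density is pairwise, that each reference measure is free of the other variables, and that a bound $R$ is known. The constants $C$ can grow exponentially with $R$. The exact constant is established only for pairs of continuous nodes and the classes $\Theta(r,Q)$. We have not studied numerical performance.

## Appendix A. Proofs

Write $P$ and $P_n$ for the true and empirical means. Let $G(h)=n^{-1}\sum_i\varsigma_ih(\boldsymbol X_i)$, with independent random signs $\varsigma_i$, and let $\|h\|_\lambda^2=\|h\|_2^2+\lambda\|h\|^2$. Separability reduces all suprema below to countable ones. If $f'\propto fe^h$ and $|h|\le C$, then

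$$\mathrm{KL}(f,f')=\log E_fe^h-E_fh\le E_f(e^h-1-h)\le CE_fh^2.\tag{9}$$

Three lemmas precede the proofs of Theorems 1–3. The first is the form of Talagrand's inequality that follows from Theorem 1.1 of Klein and Rio (2005).

**Lemma 1** *Let $S=\sup_hn^{-1}\sum_i\xi_i(h)$, where the processes $\xi_i$ are independent and centered, $|\xi_i(h)|\le M$, and $E\xi_i(h)^2\le\nu^2$. For $t>0$ and $0<\epsilon\le1$, with probability at least $1-e^{-t}$,*

$$S\le(1+\epsilon)ES+\nu\sqrt{2t/n}+4Mt/(\epsilon n).$$

**Lemma 2** *Assume Condition 1.*

*(a) $E\sup\{|G(h)|:h\in\mathcal H_{jk},\ \|h\|_\lambda\le1\}\le C\sqrt{N_{jk}(\lambda)/n}$.*

*(b) Let $\ell_h=e^{-g}(e^{-h}-1)$ for a fixed $g$ with $|g|\le3R$. Suppose that $|h|\le2R$ and $Ph^2\le\nu^2$ on a class $\mathcal D$. With probability at least $1-e^{-t}$,*

$$\sup_{\mathcal D}(P-P_n)\ell_h\le C\Big\{E\sup_{\mathcal D}|G(h)|+\nu\sqrt{t/n}+t/n\Big\}.$$

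**Proof:** The squared supremum in (a) equals $\sum_vG(\zeta_{jk,v})^2/(1+\lambda\gamma_{jk,v})$. The marginal densities of one or two nodes are bounded, so $EG(\zeta_{jk,v})^2\le C/n$.

For (b), $\ell_h$ is pointwise a $C$-Lipschitz function of $h$ that vanishes at zero. Apply Lemma 1, then symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). □

The next lemma replaces the usual restricted eigenvalue assumption. Dagan et al. (2021) proved related variance bounds for Ising models.

**Lemma 3** *Under Condition 1, every $h=\sum_kh_k$ with $h_k\in\mathcal H_{\alpha k}$ satisfies $|h|_2^2\le(1+R)e^{3R}V_\alpha(h)$.*

**Proof:** Fix $x_\alpha$ and put $F=h(x_\alpha,\boldsymbol X_{\setminus\alpha})$. For $k\ne\alpha$, put $u_k=h_k(x_\alpha,\cdot)$ and $T_k=u_k(X_k)e^{-g_k(\boldsymbol X)}$. By (2) and centering, $E(T_k\mid\boldsymbol X_{\setminus k})=0$. Since $F-u_k(X_k)$ does not involve $X_k$,

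$$EFT_k=\|u_k\|_2^2\,ED_k^{-1}\ge e^{-R}\|u_k\|_2^2 .$$

Also $ET_k^2\le e^R\|u_k\|_2^2$. For $j\ne k$, we have $e^{-g_j-g_k}f(w\mid z)=e^{-\eta_{jk}}/D_{jk}$. Using centering again,

$$|ET_jT_k|=ED_{jk}^{-1}\,\Big|\int u_ju_k(e^{-\eta_{jk}}-1)\Big|\le e^R\|\eta_{jk}\|\,\|u_j\|_2\|u_k\|_2 .$$

The symmetric matrix $(\|\eta_{jk}\|)$ has row sums at most $R$. With $U=\sum_{k\ne\alpha}\|u_k\|_2^2$, it follows that $E(\sum_kT_k)^2\le(1+R)e^RU$. The Cauchy–Schwarz inequality gives $e^{-2R}U^2\le(1+R)e^RU\cdot EF^2$. Thus $U\le(1+R)e^{3R}EF^2$, and we integrate over $x_\alpha$. □

**Proof of Theorem 1:** In this proof, constants depend on $R$ alone until $\kappa_1$ is fixed. We localize by convexity, as in van de Geer (2008). Tuning at the level $\log(ep/m)$ is known for the lasso (Bellec et al., 2018).

Put $L=\log(ep/m)$ and $\lambda=m\psi$. Since $\lambda\ge\lambda_*(n/m^2)$, definition (3) gives

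$$N(\lambda)/n\le\tau^2,\qquad L/n\le\tau^2\le\psi,\qquad\tau\sqrt\lambda=\psi.\tag{10}$$

Consider $h=g-g_\alpha=\sum_kh_k$ with $J(g)\le R$, and let $\ell_h=e^{-g_\alpha}(e^{-h}-1)$. Since $\int h\,d\mu_\alpha=0$ and $|h|\le J(h)\le2R$,

$$P\ell_h=E\Big\{D_\alpha^{-1}\int(e^{-h}-1+h)\,d\mu_\alpha\Big\}\ge c_1V_\alpha(h).\tag{11}$$

Let $F(h)=c_1V_\alpha(h)+\kappa_1\tau|h|_1$, and let $\mathcal D_u$ consist of those $h$ with $F(h)\le u$. On $\mathcal D_u$ we have $\tau|h|_1\le u/\kappa_1$, $Ph^2\le Cu$, and, by Lemma 3, $|h|_2\le C\sqrt u$.

*The empirical process.* Fix $k$ and an integer $y\ge1$. Apply Lemma 1 to $G$ on the unit ball of the norm

$$\Omega_y(h_k)=\tau\|h_k\|_\lambda+\sqrt{y/n}\,\|h_k\|_2+(y/n)\|h_k\|.$$

On this ball $\nu^2\le Cn/y$ and $M\le n/y$. The expected supremum is at most $C$, by Lemma 2(a) and (10). Hence $|G|\le C_1\Omega_y$ on all of $\mathcal H_{\alpha k}$ with probability at least $1-e^{-y}$.

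Let $y_k$ be the least integer $y\ge1$ for which this inequality holds, and put $\Xi=\sum_{k\ne\alpha}(y_k-L)_+$. Then $E\Xi\le p\int_L^\infty e^{1-y}dy=m$, so $E\Xi/n\le\psi$. Using $\sqrt{y_k}\le\sqrt L+\sqrt{(y_k-L)_+}$, $y_k\le L+\Xi$, $J(h)\le2R$, and (10), we obtain

$$\sum_{k\ne\alpha}|G(h_k)|\le C\big\{\tau|h|_1+\psi+\sqrt{\Xi/n}\,|h|_2+\Xi/n\big\}.$$

For the main effect, the triangle inequality for $V_\alpha^{1/2}$ gives

$$\|h_\alpha\|_\lambda\le V_\alpha(h)^{1/2}+C|h|_1+2R\sqrt\lambda .$$

By Lemma 2(a), its expected contribution is at most $C\tau$ times the supremum of the right side over $\mathcal D_u$. Together, these bounds give $E\sup_{\mathcal D_u}|G|\le C(u/\kappa_1+\sqrt{\psi u}+\psi)$. Put $\psi_t=\psi+t/n$. By Lemma 2(b), with probability at least $1-e^{-t}$,

$$\sup_{\mathcal D_u}(P-P_n)\ell_h\le C(u/\kappa_1+\sqrt{\psi_tu}+\psi_t).\tag{12}$$

*The penalty.* If $m=s$, then $|g_\alpha|_1-|g_\alpha+h|_1\le2\sqrt m\,|h|_2-|h|_1$. If $m<s$, maximality of $m$ gives $n<4m^2L$. Then $\lambda\ge1/4$, so $\tau\le2\psi$, and we use $|g_\alpha|_1-|g_\alpha+h|_1\le2R-|h|_1$. In either case, on $\mathcal D_u$,

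$$\tau(|g_\alpha|_1-|g_\alpha+h|_1)\le C(\sqrt{\psi u}+\psi)-\tau|h|_1.\tag{13}$$

*Localization.* Suppose that (12) holds and $F(\hat g_\alpha-g_\alpha)>u$. Some $h$ on the segment from $0$ to $\hat g_\alpha-g_\alpha$ then has $F(h)=u$. Convexity of (4) gives $P_n\ell_h\le\kappa_1\tau(|g_\alpha|_1-|g_\alpha+h|_1)$. For $\kappa_1\ge1$, (11)–(13) imply

$$u\le Cu/\kappa_1+C\kappa_1(\sqrt{\psi_tu}+\psi_t).$$

This is false if $\kappa_1\ge2C$ and $u=C'\psi_t$ with $C'$ large. Thus $V_\alpha(\hat g_\alpha-g_\alpha)\le C\psi_t$ with the stated probability. Lemma 3 and (9) bound the other two losses. □

**Proof of Theorem 2:** Put $t'=t+3\log(ep)$ and $\delta_t^2=t'/n_0$. The error is at most $2R$, so we may assume $\delta_t\le1$.

With sample size $n_0$, the bounds $\lambda_*(u)\le u^{-1/2}$ and $m^2\log(ep/m)\le n_0$ give $\psi\le2\delta_t$. Write $A=a-\hat a$ and $B=b-\hat b$. Note that $A=(g_j-\hat g_j)-(\eta_{jk}-\hat\eta_{jk})$, and similarly for $B$. By Theorem 1, outside an event of probability $pe^{-t'}$, every pair satisfies

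$$E_Z\{\|A(\cdot,Z)\|_2^2+\|B(\cdot,Z)\|_2^2\}=V_j(A)+V_k(B)\le C\delta_t.\tag{14}$$

Condition on a first subsample for which (14) holds. For $\|\eta_{jk}+h\|\le R$, put $\ell_h=e^{-\eta_{jk}-\hat a-\hat b}(e^{-h}-1)$. By (2),

$$P\ell_h=\int(e^{-h}-1)H,\qquad H(w)=E_Z\frac{e^{A(x_j,Z)+B(x_k,Z)}}{D_{jk}(Z)}\ge c.$$

For each $z$, we have $\Pi e^{A+B}=\Pi\{(e^A-1)(e^B-1)\}$. Therefore

$$\|\Pi e^{A(\cdot,z)+B(\cdot,z)}\|_2\le C\|A(\cdot,z)\|_2\|B(\cdot,z)\|_2,\tag{15}$$

and (14) yields $\|\Pi H\|_2\le C\delta_t$. Since $h=\Pi h$,

$$P\ell_h=\int(e^{-h}-1+h)H-\langle h,\Pi H\rangle\ge c\|h\|_2^2-C\delta_t\|h\|_2 .$$

Let $\lambda=\lambda_{jk}(n_0)$ and $u_0=\sqrt\lambda+\delta_t$. If $\|h\|_2\le u$, then $\|h\|_\lambda\le u+2R\sqrt\lambda$. By Lemma 2, with probability at least $1-e^{-t'}$, all such $h$ satisfy $(P-P_{n_0})\ell_h\le C(u_0u+u_0^2)$.

If $\|\tilde\eta_{jk}-\eta_{jk}\|_2>u$, convexity provides an $h$ with $\|h\|_2=u$ and $P_{n_0}\ell_h\le0$. Then $cu^2\le C(u_0u+u_0^2)$, which is false for $u=C'u_0$ with $C'$ large. The total failure probability is at most $(p+p^2)e^{-t'}\le e^{-t}$. □

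**Proof of Theorem 3:** We use two standard facts.

First, suppose that $K\ge2$ sample distributions have pairwise divergences at most $c_0\log K$, for a small absolute $c_0$. If their parameters are $d$-separated in a pseudometric, the minimax squared risk is at least an absolute constant times $d^2$ (Tsybakov, 2009, Theorems 2.2 and 2.5).

Second, for $q\ge2$ and $M\ge1$, there is a $q$-ary code of length $M$ with minimum distance at least $M/4$ and log-cardinality at least $cM\log q$. This follows by greedy packing, because $P\{\mathrm{Bin}(M,1/q)>3M/4\}\le q^{-cM}$.

Take $f\propto e^g$ with $g=\sum_{k\ne\alpha}\eta_{\alpha k}$ and $J(g)\le R$. These densities belong to $\mathcal P(R)$ and lie between $e^{-2R}$ and $e^{2R}$. By (9), two of the sample distributions have divergence at most $Cn\|g-g'\|_2^2$.

It suffices to separate the functions $g$ in $L_2$. Indeed, $V_\alpha\ge c\|\cdot\|_2^2$ and $|g-g'|_2=\|g-g'\|_2$. Also, $\mathrm{KL}_\alpha$ is at least $c$ times the squared $L_2$ distance between the square roots of the conditional densities. For two members of our family that distance is at least $c\|g-g'\|_2$, because the densities are bounded below and the log normalizers are orthogonal to $g-g'$.

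Condition 2 at $\lambda=1$ gives $\gamma_{\alpha k,1}\le C_0$, so $N(\lambda)\ge1/(1+C_0)$ for $\lambda\le1$. Below, $c'$ is a sufficiently small constant.

*The first term of $\psi$.* Let $\lambda=\lambda_*(n/m^2)\le1$ and $d=\lceil N(\lambda)/C_0\rceil$, so $d\asymp n\lambda/m^2$. On $m$ fixed edges take

$$\eta_{\alpha k}=\sqrt{c'/n}\sum_{v\le d}z_{kv}\zeta_{\alpha k,v},$$

where $z$ ranges over a binary code of length $md$. Then $J(g)\le m\{c'dC_0/(n\lambda)\}^{1/2}\le R$, and the divergences are at most $Cc'md$. The risk is therefore at least $cmd/n\ge c\max(\lambda/m,\,m/n)$.

*The second term of $\psi$.* Let $q=\lfloor(p-1)/m\rfloor$. If $q=1$, then $\log(ep/m)\le C$ and the preceding bound suffices. Otherwise form $m$ disjoint groups of $q$ nodes other than $\alpha$. A $q$-ary codeword selects one node $k$ from each group, and we set $\eta_{\alpha k}=(c'\log q/n)^{1/2}\zeta_{\alpha k,1}$ at the selected nodes. Since $m^2\log q\le n$, we have $J(g)\le R$. The divergences are at most $Cc'm\log q$. The risk is at least $cm\log q/n\ge cm\log(ep/m)/n$.

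For the last assertion take $s=1$. Two hypotheses then differ in at most two interactions, so their largest squared difference is at least half the sum. □

For the remaining proofs, we need a counting formula. Define

$$T_*=\Big\{\frac{(r+1)^2(r+2)Qn}{r\sigma^2\log n}\Big\}^{1/(r+1)},\qquad\text{so that}\qquad\mathcal R_n(\sigma)=(r+1)QT_*^{-r}.$$

Summing over one coordinate at a time gives

$$\#\{v:|v|\le T\}=T\log T+O(T),\qquad\sum_{|v|\le T}(v_1^{-1}+v_2^{-1})=O(T).\tag{16}$$

The ratios $|v|/T$ with $|v|\le T$ are thus asymptotically uniform on $[0,1]$. Also $\log T_*\sim\log n/(r+1)$. Hence, for $T\sim T_*$ and any Riemann integrable $F$,

$$\frac{\sigma^2}n\sum_{|v|\le T}F(|v|/T)=\Big\{\frac{r+2}r\int_0^1F+o(1)\Big\}\mathcal R_n(\sigma),\tag{17}$$

uniformly over $1\le\sigma^2\le e^{4R}$. For $F(x)=(1-x^{r/2})^2$, $x^{r/2}-x^r$, and $1-x^{r/2}$, the factor in braces tends to $r/(r+1)$, $1/(r+1)$, and $1$, respectively.

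For a given pair and $I\in\{I_3,I_4\}$, let $\mathcal F$ be generated by all the data except $(W_i)_{i\in I}$. Given $\mathcal F$, these $W_i$ are independent with densities $f_i=f(\cdot\mid Z_i)$, and the functions $\tilde f_i$ and $\omega_i$ are fixed.

**Lemma 4** *Under the assumptions of Theorem 4, outside an event of probability $Cn^{-4}$, the following hold for all pairs of continuous nodes, both choices of $I$, all bounded $h$, and all $v$:*

$$|E\{Y_I(h)\mid\mathcal F\}-\langle\eta_{jk},h\rangle|\le C\delta\|h\|_2,\tag{18}$$

$$|I|\operatorname{Var}\{Y_I(\phi_v)\mid\mathcal F\}\le\sigma_{jk}^2+C(\delta^{1/3}+v_1^{-1}+v_2^{-1}).\tag{19}$$

**Proof:** Write $\operatorname{av}$ for the average over $i\in I$. Put $\Delta=\eta_{jk}-\tilde\eta_{jk}$, $A_i=A(\cdot,Z_i)$, and $B_i=B(\cdot,Z_i)$.

The $u$th cubic spline eigenvalue is at least $cu^4$ (Gu, 2013, Chapter 9). Using $(1+x)^{-1}\le x^{-1/3}$, we get $N_{jk}(\lambda)\le C\lambda^{-1/3}\sum_v|v|^{-4/3}\le C\lambda^{-1/3}$. Thus $\lambda_{jk}(n_0)\le Cn_0^{-3/4}\le C\delta^{3/2}$. With the stated probability, all pairs then satisfy

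$$\|\Delta\|_2\le C\delta^{3/4},\qquad\operatorname{av}(\|A_i\|_2^2+\|B_i\|_2^2)\le C\delta,\qquad\|\operatorname{av}f_i-f_{jk}\|_2\le C\delta.\tag{20}$$

The first bound is Theorem 2 with $t=4\log n$. The second follows from (14) and Hoeffding's inequality. The third follows from Lemma 1 on the unit ball of $L_2$, since $Ef_i=f_{jk}$ and the expected norm is at most $C|I|^{-1/2}$. The last two inequalities are applied with failure probability $(np)^{-4}$ per pair.

In the cubic spline space, $\|h'\|_\infty\le\sqrt2\|h\|$. Fixing one argument of a function in a tensor product space does not increase its norm, because the kernels are bounded by one. Hence $\Delta,A_i,B_i,f_i,\tilde f_i,\bar f,\omega_i$ are all bounded by $C$ and $C$-Lipschitz. The last four are also bounded below by $c$.

A bounded Lipschitz function on $[0,1]^d$ has modulus at least $\|h\|_\infty/2$ on a cube of side $c\|h\|_\infty$, so $\|h\|_\infty\le C\|h\|_2^{2/(2+d)}$. Put $d_i=\|\Delta\|_\infty+\|A_i\|_\infty+\|B_i\|_\infty$. By (20) and Jensen's inequality,

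$$\operatorname{av}d_i\le C(\delta^{3/8}+\delta^{1/3})\le C\delta^{1/3}.\tag{21}$$

*The mean.* We have $f_i/\tilde f_i=e^{\Delta+A_i+B_i+c_i}$, where the constant $c_i$ satisfies $|c_i|\le d_i$ because both densities integrate to one. Consequently,

$$f_i/\tilde f_i-\Delta=e^{A_i+B_i+c_i}+\{(e^\Delta-1)e^{A_i+B_i+c_i}-\Delta\},$$

and the term in braces is bounded pointwise by $Cd_i|\Delta|$. Since $\Pi\Delta=\Delta$, (15) gives

$$\|\Pi(f_i/\tilde f_i)-\Delta\|_2\le C(\|A_i\|_2\|B_i\|_2+d_i\|\Delta\|_2).$$

By (20) and (21), the right side averages to at most $C(\delta+\delta^{13/12})\le C\delta$. Since $\Pi$ is self-adjoint and $\operatorname{av}\omega_i=1$,

$$E\{Y_I(h)\mid\mathcal F\}-\langle\eta_{jk},h\rangle=\operatorname{av}\big\langle\omega_ih,\ \Pi(f_i/\tilde f_i)-\Delta\big\rangle.$$

This proves (18).

*The variance.* Put $\epsilon_v=v_1^{-1}+v_2^{-1}$. Integration by parts in each coordinate gives $\|\Pi(\omega_i\phi_v)-\omega_i\phi_v\|_\infty\le C\epsilon_v$. Also $|f_i/\tilde f_i-1|\le Cd_i$. The left side of (19) is therefore at most

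$$\operatorname{av}\int\{\Pi(\omega_i\phi_v)\}^2\frac{f_i}{\tilde f_i^2}\le\int\phi_v^2\operatorname{av}\frac{\omega_i^2}{\tilde f_i}+C(\delta^{1/3}+\epsilon_v)=\int\frac{\phi_v^2}{\bar f}+C(\delta^{1/3}+\epsilon_v).$$

Since $\phi_v^2=(1+\cos2\pi v_1x)(1+\cos2\pi v_2y)$, another integration by parts gives $\int\phi_v^2/\bar f\le\int1/\bar f+C\epsilon_v$. Finally, (20) and (21) give $\|\bar f-f_{jk}\|_2\le C\delta^{1/3}$, so $\int1/\bar f\le\sigma_{jk}^2+C\delta^{1/3}$. □

**Proof of Theorem 4:** Fix a pair, drop its subscripts, and put $Y_I^0=Y_I-E(Y_I\mid\mathcal F)$. Let $h$ be an $\mathcal F$-measurable element of the span of $\{\phi_v:|v|\le n^{1/4}\}$. This span has dimension at most $n^{1/2}$, so $\|h\|_\infty\le2n^{1/4}\|h\|_2$. The summands in (6) are thus bounded by $Cn^{1/4}\|h\|_2$ and have conditional variance at most $C\|h\|_2^2$. The assumption on $\delta$ implies $n^{1/4}\delta\to0$. By Bernstein's inequality, with conditional probability at least $1-2(np)^{-4}$,

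$$|Y_I^0(h)|\le C\delta\|h\|_2.\tag{22}$$

*Selection.* Apply (18) and (22) on $I_4$ to every difference of two candidates. For large $n$ there are at most $n$ such differences. For each candidate $h$, the definition of $\bar\eta$ gives

$$\|\bar\eta-\eta\|_2^2-\|h-\eta\|_2^2\le2\{Y_{I_4}(\bar\eta-h)-\langle\eta,\bar\eta-h\rangle\}\le C_2\delta(\|\bar\eta-\eta\|_2+\|h-\eta\|_2),$$

where $C_2$ depends only on $R$ and $\kappa_1$. Thus $\|\bar\eta-\eta\|_2\le\|h-\eta\|_2+C_2\delta$. Taking $h=0$ proves (a) when $\kappa_2\ge C_2$. In general,

$$\|\check\eta-\eta\|_2\le\min_{\beta,T}\|\eta^{\beta,T}-\eta\|_2+(C_2+\kappa_2)\delta.\tag{23}$$

*A good candidate.* Let $\eta\in\Theta(r,Q)$. For large $n$, the grid contains $T=\lceil T_*\rceil$ and some $\beta\in[r/2,\,r/2+1/\log n]$. Write $\eta^{\beta,T}-\eta=e_1+e_2+e_3$, where

$$e_1=\sum_v(\rho_v-1)\langle\eta,\phi_v\rangle\phi_v,\qquad e_2=\sum_v\rho_vY_{I_3}^0(\phi_v)\phi_v .$$

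By (18) and duality, $\|e_3\|_2\le C\delta$. Since $(1-\rho_v)^2\le(|v|/T)^r$,

$$\|e_1\|_2^2\le QT^{-r}\le\mathcal R_n(\sigma)/(r+1).$$

We have $|I_3|\sim n$, and $x^\beta\to x^{r/2}$ uniformly on $[0,1]$. Hence (16), (17), and (19) give

$$E(\|e_2\|_2^2\mid\mathcal F)\le\{r/(r+1)+o(1)\}\mathcal R_n(\sigma).$$

For any $h$, $\langle e_2,h\rangle=Y^0_{I_3}(\sum_v\rho_v\langle h,\phi_v\rangle\phi_v)$. Apply Lemma 1 conditionally to the supremum of this expression over $\|h\|_2\le1$, with $\nu\le C$, $M\le Cn^{1/4}$, $\epsilon=n^{1/4}\delta$, and $t=4\log(np)$. This yields

$$\|e_2\|_2\le\{1+o(1)\}\{E(\|e_2\|_2^2\mid\mathcal F)\}^{1/2}+C\delta.$$

As $e_1$ is deterministic, (22) also gives $|\langle e_1,e_2\rangle|\le C\delta\|e_1\|_2$. Since $\delta^2=o(\mathcal R_n(\sigma))$, these bounds show that $\|\eta^{\beta,T}-\eta\|_2^2\le\{1+o(1)\}\mathcal R_n(\sigma)$. Now (23) proves (b).

Over all pairs, the failure probability is at most $Cn^{-4}+Cp^2n(np)^{-4}\le n^{-2}$ for large $n$. □

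**Proof of Theorem 5:** (a) We adapt the van Trees approach to Pinsker's bound (Belitser and Levit, 1995) to the varying noise level $1/f^\circ_{jk}$. Fix $0<\epsilon<1/2$. In this part, constants may also depend on $\epsilon,r,Q$.

The density $f_{jk}^\circ$ is $C$-Lipschitz and lies in $[c,C]$. Take a Fejér mean of the even extension of $(f_{jk}^\circ)^{-1/2}$ and scale it down slightly. This gives a cosine polynomial $\chi$, of degree at most $K=K(\epsilon,R)$ in each variable, with

$$1-\epsilon\le\chi^2f_{jk}^\circ\le1 .$$

Let $T=T_*$ and $\Lambda=\{v:\epsilon T\le|v|<T,\ \min(v_1,v_2)>K/\epsilon\}$. For $v\in\Lambda$, the function $\chi\phi_v$ is a combination of those $\phi_{v'}$ with $|v_i'-v_i|\le K$ for $i=1,2$. Moreover, $\chi^2$ is orthogonal to $\phi_v^2-1$. Thus

$$(1-\epsilon)\sigma^2\le\|\chi\phi_v\|_2^2\le\sigma^2,\qquad\Gamma(\chi\phi_v)\le(1+\epsilon)^{2r}|v|^r\sigma^2.\tag{24}$$

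*The prior.* Let the $\xi_v$ be independent, with a common smooth, even, compactly supported density of variance at most $1$ and Fisher information at most $1+\epsilon$. A smoothly truncated normal density has these properties. Set

$$h=\sum_{v\in\Lambda}\vartheta_v\chi\phi_v,\qquad\vartheta_v=s_v\xi_v,\qquad s_v^2=\frac{(T/|v|)^{r/2}-1}{(1+\epsilon)^{2r+1}n}.$$

On the support of the prior, $|\vartheta_v|\le Cn^{-1/2}$. For large $n$, it follows that $\|h\|_\infty\le C|\Lambda|n^{-1/2}\le n^{-1/4}$ and $\|h\|_2^2\le C|\Lambda|/n\le C_3\mathcal R_n(\sigma)$.

By (17) and (24), $E\Gamma(h)\le\{1+o(1)\}Q/(1+\epsilon)$. Write $\Gamma(h)=\xi^\top M\xi$ with $M$ positive semidefinite. Then $\operatorname{tr}M\le C$, and $\Gamma(h)\le(4T)^r\|h\|_2^2$ gives $\|M\|_{\rm op}\le CT^r/n\to0$. Hence $\operatorname{Var}\Gamma(h)\le C\operatorname{tr}(M^2)\to0$. The prior probability of $\Theta(r,Q)$ therefore tends to one.

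*The Bayes risk.* The Fisher information of one observation is the covariance matrix of $\{(\chi\phi_v)(W)\}_{v\in\Lambda}$. Because $\chi^2f^\circ_{jk}\le1$, it is at most $e^{2\|h\|_\infty}\le1+\epsilon$ times the identity.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared risk for $z^\top\vartheta$ below by $z^\top\mathcal I^{-1}z$. Here $\mathcal I$ is the prior mean of the sample information plus the information of the prior. In our case $\mathcal I\preceq(1+\epsilon)\operatorname{diag}(n+s_v^{-2})$. Applying the inequality to $h(w)$ for each $w$ and integrating gives

$$E\|\hat h-h\|_2^2\ge\sum_{v\in\Lambda}\frac{\|\chi\phi_v\|_2^2}{(1+\epsilon)(n+s_v^{-2})}\ge\frac{1-\epsilon}{(1+\epsilon)^{2r+2}}\cdot\frac{\sigma^2}n\sum_{v\in\Lambda}\{1-(|v|/T)^{r/2}\}.$$

By (16), the restriction on $\min(v_1,v_2)$ removes only $O(T)$ indices. By (17), the expression after the dot is at least $\{1-2\epsilon-o(1)\}\mathcal R_n(\sigma)$.

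Projecting $\hat h$ onto the $L_2$ ball of squared radius $C_3\mathcal R_n(\sigma)$ does not increase its loss on the support of the prior. After this projection, the event $h\notin\Theta(r,Q)$ contributes $o(\mathcal R_n(\sigma))$ to the Bayes risk. Let $n\to\infty$ and then $\epsilon\to0$.

(b) We hide many weak edges at random positions, an idea used for Gaussian graphs by Ren et al. (2015). Let $\zeta_k=\sqrt2\cos(\pi x_k)$, $\theta^2=c'\log p/n$, and $m=\lfloor c''/\theta\rfloor$, for small constants $c',c''$. Form $m$ disjoint groups of $q=\lfloor(p-2)/m\rfloor$ nodes from $\{3,\dots,p\}$. Let $S$ contain one uniformly chosen node from each group, independently. Define

$$f_{\pm,S}\propto\exp\Big\{\theta(\zeta_1\pm\zeta_2)\sum_{k\in S}\zeta_k\mp m\theta^2\zeta_1\zeta_2\Big\}.$$

Since $\theta\to0$ and $m\theta\le c''$, these densities belong to the stated class for large $n$. The two values of $\eta_{12}$ are at distance $2m\theta^2\ge c''\theta$.

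By symmetry, $\log\int e^{u\zeta_k}dx_k=u^2/2+O(u^4)$. The density of $(X_1,X_2)$ is therefore free of $S$ and, for either sign, proportional to

$$\exp\{m\theta^2(\zeta_1^2+\zeta_2^2)/2+O(\theta^3)\}.$$

By (9), the two laws of the first two data columns have divergence $O(n\theta^6)=o(1)$.

Condition on these columns. After averaging over $S$, the likelihood ratio of the other columns to the uniform law is a product over the groups of $q^{-1}\sum_kL_k$. Here $L_k$ is the likelihood ratio of column $k$ when $k\in S$. Under the uniform law the $L_k$ are independent, with mean one and second moment at most $e^{Cn\theta^2}\le p^{1/4}$. The chi-square divergence is thus at most

$$(1+p^{1/4}/q)^m-1\le\exp(Cm^2p^{-3/4})-1=o(1),$$

because $m^2\le Cn\le Cp^{1/2}$. The two mixtures are consequently at total variation distance $o(1)$, and the two-point testing bound gives risk at least $c\theta^2$. □

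**Proof of Corollary 1:** In the first case, choose $n_0$ as in Theorem 4. We always have $|Y_I(\phi_v)|\le C$, so $\|\check\eta_{12}\|_2^2\le Cn^{1/2}$. The exceptional event in Theorem 4 therefore contributes $o(1/n)$ to the risk, and the upper limit is at most one.

For the lower limit, apply Theorem 5(a) with $f^\circ=1$. For a univariate series $u=\sum_iu_i\sqrt2\cos(\pi ix)$, we have $\|u\|^2\le\|u'\|_2^2+\|u''\|_2^2\le(\pi^2+\pi^4)\sum_ii^4u_i^2$. Taking tensor products gives $\|h\|\le(\pi^2+\pi^4)\sqrt Q\le R$ on $\Theta(r,Q)$. Thus $f_h\in\mathcal P(R)$, and $\|h\|_\infty\le n^{-1/4}$ ensures that $\sigma_{12}\to1$.

In the second case, $p\ge n^2$ eventually. Apply Theorem 5(b) to the first $\min(p,\lfloor e^{\sqrt n}\rfloor)$ nodes, leaving the others independent and uniform. The risk is at least $c\min(\log p/n,\,n^{-1/2})$, which is of larger order than $\mathcal R_n(1)$. □
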